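# Learning Reversible HMMs with Any Number of Aliased States by Varying One Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden Markov model (HMM) in which several states share an output distribution is typically not identifiable. In ion channel experiments, the usual remedy is to record at several values of a control, such as a voltage or a ligand concentration. This has long been known to remove some ambiguities and leave others. In this paper we determine which ones it removes. We consider reversible HMMs whose rates depend exponentially on the control, a class that includes mass-action kinetics. For every connected transition graph, every aliasing pattern with at least two outputs, every admissible choice of exponents and almost all rate constants, we characterize all equivalent minimal models in this class. Stationary records single out each state that has a control-dependent exit rate, and they separate the remaining states by their charge. If no two remaining states share both output and charge, the model is identifiable, including its number of states and its graph. Time-varying protocols distinguish no further models. We also bound the number of control values needed, and give root-$T$ consistent estimators for generic voltage dependence and for mass action.

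## 1 Introduction

HMMs are the standard description of single-molecule time series. In this setting most hidden states are *aliased*: their output distribution is shared with other states. An ion channel, for example, may have a dozen conformations and only two current levels. The purpose of the experiment is to find its gating scheme, namely the number of conformations, the transitions between them and their rates. This raises three questions.

- *Minimality.* Can a smaller model produce the same data?
- *Identifiability.* Which other models of the same size produce the same data?
- *Learning.* Can the model be estimated consistently from long records?

Without aliasing, these questions are well understood (Allman et al., 2009; Kontorovich et al., 2013). With aliasing they go back to Blackwell and Koopmans (1957) and Gilbert (1959), and for a single stationary record the answer to the second is largely negative. A similarity transformation that mixes only aliased states leaves the output law unchanged (Kienker, 1989; Ito et al., 1992). A channel with $n_o$ open and $n_c$ closed states has at most $2n_on_c$ identifiable parameters (Fredkin et al., 1985). Weiss and Nadler (2015) described the equivalence class completely when exactly two states are aliased, and found that even this case is generically non-identifiable. Canonical forms (Larget, 1998; Bruno et al., 2005) select one member of each class, but it need not be the physical mechanism.

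Experimenters therefore record at several voltages or concentrations and fit all records jointly, with rates that follow Eyring's law or mass action (Qin et al., 1996). Kienker (1989) observed that such a dependence may shrink the equivalence class, though not always to one model, and that voltage steps offer another way to separate models. Identifiability under voltage steps has since been analyzed for models of Hodgkin–Huxley form (Csercsik et al., 2012; Walch and Eisenberg, 2016). Zubia and Jansen (2026) study the complexity of deciding identifiability for a given parametrized HMM. We know of no result that describes what a series of stationary records determines when the graph is unknown and the aliasing is arbitrary.

**Main results.** We give such a description for models that satisfy detailed balance. It holds for every scheme and almost all rate constants (Theorem 1). Call a state *active* if at least one of its exit rates depends on the control, and *passive* otherwise. Each state also has a *charge*, which under mass action is its number of bound ligands. Our main result, Theorem 4, says the following.

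> A series of stationary records leaves exactly the ambiguity of a single record in which every active state is observed directly, and every passive state displays its output and its charge.

In particular, any amount of aliasing among active states is resolved. We then show that stationary records determine the response to every stimulation protocol (Corollary 2). For $n$ states, $4n-2$ concentrations or $n^2+n+1$ generic voltages suffice (Theorem 5). Finally, we give consistent estimators, one of which is computationally efficient (Theorems 6 and 7).

The main difficulty is that each control value $v$ comes with its own similarity transformation $U(v)$, and stationary data do not link different values. We continue $U$ to complex $v$. A singularity would force the rate matrix to have a special kind of eigenvector. For every graph this is a condition of codimension at least two, so a generic one-parameter family avoids it. Detailed balance makes $U$ bounded on the real line, and a Liouville argument shows that it is constant.

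The symmetrization and the analysis at a single control value are classical. Hanselka and Sinn (2019) use related ideas on orthogonal matrices of rational functions to study factorizations of matrix polynomials. Our Lemma 4 also follows from a theorem of Ritt (1929), and our count of generic voltages follows Sontag (2002).

## 2 Definitions & Problem Setup

**Notation.** Let $[n]=\{1,\dots,n\}$, let $e_i$ be the coordinate vectors and let $\mathbf 1$ be the all-ones vector. Transposes never involve complex conjugation. An *exponential sum* is a finite sum $\sum_k \gamma_k e^{\omega_k v}$ with real $\gamma_k,\omega_k$. A nonzero exponential sum has finitely many real zeros.

**Controlled HMMs.** Let $G=([n],\mathcal E)$ be a connected undirected graph. At the *setting* $v\in\mathbb R$, a continuous-time chain $X$ jumps from $i$ to a neighbor $j$ at rate
$$q_{ij}(v)=r_{ij}\,e^{z_{ij}v},\qquad r_{ij}>0,\quad z_{ij}\in\mathbb R .$$
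Its generator $Q(v)$ has zero row sums. A surjection $\ell:[n]\to[m]$, with $m\ge2$, assigns a *label* to each state, and states with the same label are aliased. The chain is stationary and is sampled at unit time intervals. Given $X$, the outputs $Y_0,Y_1,\dots$ are independent, and $Y_t$ has density $f_{\theta_{\ell(X_t)}}$, where $\theta_1,\dots,\theta_m$ are distinct. We call this model a *controlled HMM* and denote it by $H$.

**Assumptions.** All controlled HMMs in this paper satisfy the following.

- **(A1)** Any finitely many distinct densities of the family $\{f_\theta\}$ are linearly independent.
- **(A2)** Detailed balance holds at every setting. Equivalently, there are $w_i>0$ and *charges* $p_i\in\mathbb R$ with $w_ie^{p_iv}q_{ij}(v)=w_je^{p_jv}q_{ji}(v)$.
- **(A3)** A transition that moves no charge does not depend on the control. That is, $z_{ij}=z_{ji}$ only if both are zero.

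By (A2), $z_{ij}-z_{ji}=p_j-p_i$. The charges are defined up to a common shift, and the $w_i$ up to a common factor.

When $v$ is a voltage, a force or an inverse temperature, these are the rate laws of Eyring, Bell and Arrhenius. A *mass-action* model is one with all $z_{ij}\in\{0,1\}$. Here $e^v$ is the ligand concentration and $z_{ij}=1$ marks a binding step.

**Schemes and equivalence.** The *scheme* of $H$ is the triple $(G,\ell,z)$. Its possible rate constants are $r_{ij}=c_{ij}/w_i$, with $c_{ij}=c_{ji}>0$ and $w_i>0$. The words "almost all" refer to Lebesgue measure in $(c,w)$.

Two controlled HMMs are *equivalent* if their stationary output laws agree at every setting. By (A1), this means that they have the same output parameters, which we number alike, and that their label processes have the same laws. We call $H$ *identifiable* if every equivalent controlled HMM with at most $n$ states is obtained from $H$ by permuting the states. The competing model may have any graph, labels, exponents and rate constants.

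## 3 Symmetrizing the generator $Q$

Let $\psi_i(v)=\sqrt{w_i}\,e^{p_iv/2}$, $\Psi=\operatorname{diag}(\psi)$ and $Z=\psi^{\mathsf T}\psi$. The matrix $S(v)=\Psi Q\Psi^{-1}$ is symmetric, with entries
$$S_{ij}(v)=\sqrt{r_{ij}r_{ji}}\;e^{(z_{ij}+z_{ji})v/2}\quad(ij\in\mathcal E),\qquad S_{ii}(v)=-\sum_j r_{ij}e^{z_{ij}v}.\tag{1}$$
These formulas make sense for complex $v$. For real $v$, the kernel of $S(v)$ is spanned by $\psi(v)$.

Let $E_a$ be the coordinate projection onto the states with label $a$, and let $A=e^{S}$. Then
$$\Pr\big(\ell(X_0)=a_0,\dots,\ell(X_k)=a_k\big)=Z^{-1}\psi^{\mathsf T}E_{a_0}AE_{a_1}\cdots AE_{a_k}\psi .\tag{2}$$

**A single setting.** We shall use the moments
$$M_{b,s,t}(v)=\Pr\big(\ell(X_0)=1,\ \ell(X_s)=b,\ \ell(X_{s+t})=1\big),\qquad b\in[m],\quad s,t\in[2n],$$
and the matrix
$$K(v)=\big[\,E_1\psi,\ SE_1\psi,\ \dots,\ S^{n-1}E_1\psi\,\big].$$
Primes refer to a second model $H'$ with $n'\le n$ states and the same output parameters. Its matrix $K'$ is formed with $n$ columns as well. All proofs are in the appendices.

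**Lemma 1.** *Fix a real $v$.*

*(i) If the moments of $H$ and $H'$ agree at $v$, then*
$$Z\,K'^{\mathsf T}B'K'=Z'\,K^{\mathsf T}BK\qquad\text{for }(B,B')=(S,S'),(E_1,E_1'),\dots,(E_m,E_m').\tag{3}$$

*(ii) If (3) holds and $K(v)$ is invertible, then $n'=n$, the matrix $U=(Z/Z')^{1/2}K'K^{-1}$ is orthogonal, and*
$$US=S'U,\qquad UE_a=E_a'U\ \ (a\in[m]),\qquad U\psi/\sqrt Z=\psi'/\sqrt{Z'} .\tag{4}$$

*(iii) If an orthogonal $U$ satisfies (4), then the output laws agree at $v$.*

**Nondegeneracy.** The *order* of state $i$ is $\zeta_i=\max_j|z_{ij}|$, where $j$ ranges over its neighbors. The state is active if $\zeta_i>0$. The *signature* of an active state is
$$(\ell(i),\ \zeta_i,\ s_i^+,\ s_i^-),\qquad s_i^\pm=\sum_{j:\ z_{ij}=\pm\zeta_i}r_{ij}.$$
A nonzero vector $u\in\mathbb C^n$ is *null* if $u^{\mathsf T}E_au=0$ for every label $a$. We call $H$ *nondegenerate* if the following hold.

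- **(N1)** The determinant of $K(v)$ is not identically zero.
- **(N2)** There is no $v\in\mathbb C$ at which $S(v)$ has a null eigenvector.
- **(N3)** Distinct active states have distinct signatures.

**Theorem 1.** *For every scheme, almost all rate constants give a nondegenerate model.*

The exponents in Theorem 1 need not be generic. They may vanish or coincide, as they do under mass action.

## 4 Minimality and Identifiability

### 4.1 Minimality

The number of states can be read from one record.

**Theorem 2.** *Let $H$ satisfy (N1). For all but finitely many real $v$, no HMM with fewer than $n$ states, reversible or not, has the output law of $H$ at $v$.*

### 4.2 Identifiability

We proceed in two steps. First we show that the transformations of Lemma 1 at different settings coincide. Then we determine which constant transformations can occur.

**Theorem 3.** *Let $H$ satisfy (N1) and (N2), and let $H'$ have at most $n$ states. Suppose that (3) holds for all $v$, as it does when $H'$ is equivalent to $H$. Then $n'=n$, and one constant orthogonal matrix $U$ satisfies (4) for all real $v$.*

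No nondegeneracy is required of $H'$.

**The feasible region.** Partition the states into *residual classes* as follows. Each active state forms a class by itself. Two passive states are in the same class if they have the same label and the same charge.

Let $\Gamma_H$ be the set of orthogonal matrices $U$ such that

- $U$ is block diagonal with respect to the residual classes;
- $U\psi(0)$ has positive entries;
- $US(0)U^{\mathsf T}$ has nonnegative off-diagonal entries.

For $U\in\Gamma_H$, let $H_U$ have the labels and outputs of $H$ and the generator
$$Q_U(v)=L_U\,Q(v)\,L_U^{-1},\qquad L_U=\operatorname{diag}\big(U\psi(0)\big)^{-1}\,U\,\Psi(0).\tag{5}$$

**Theorem 4.** *Let $H$ be nondegenerate. For every $U\in\Gamma_H$, the model $H_U$ is a controlled HMM equivalent to $H$. Conversely, up to a permutation of its states, every controlled HMM with at most $n$ states that is equivalent to $H$ equals $H_U$ for some $U\in\Gamma_H$.*

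The conditions defining $\Gamma_H$ are those that (4) would impose at a single setting if each residual class had its own output. This is the interpretation given in the introduction.

**Strict identifiability.** We define *anchored* residual classes recursively. A class with one state is anchored. A larger class is anchored if each of its states has a neighbor that lies in an already anchored class and is adjacent to no other state of the class.

**Corollary 1.** *Let $H$ be nondegenerate.*

*(i) If all residual classes are anchored, then $H$ is identifiable. In particular, this holds for every graph when no two passive states share both label and charge.*

*(ii) If some residual class contains two adjacent states whose other neighbors are the same, then $H$ is not identifiable.*

**Time-varying protocols.** A *protocol* starts the chain in equilibrium at some holding value and then applies a piecewise constant control $v(t)$.

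**Corollary 2.** *Let $H$ be nondegenerate, and let $H'$ be an equivalent controlled HMM with at most $n$ states. Then $H$ and $H'$ have the same output law under every protocol.*

### 4.3 The number of settings

**Theorem 5.** *Let $H$ satisfy (N1) and (N2).*

*(i) Let $k=n^2+n+1$. For almost every $(v_1,\dots,v_k)\in\mathbb R^k$, every controlled HMM with at most $n$ states that has the outputs of $H$ and its moments at $v_1,\dots,v_k$ is equivalent to $H$.*

*(ii) If both models are of mass-action type, the same conclusion holds for any $4n-2$ distinct settings.*

The settings may lie in an arbitrarily short interval.

## 5 Learning a controlled HMM

We observe a stationary record of length $T$ at each of finitely many settings. Like Weiss and Nadler (2015), we take the output parameters as known. We also take $n$ as known; Appendix B expresses it as the rank of a matrix of moments.

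### 5.1 Moments

By (A1), there are bounded functions $g_a$ with $\int g_af_{\theta_b}=\delta_{ab}$. We estimate $M_{b,s,t}$ by the average over $j$ of
$$g_1(Y_j)\,g_b(Y_{j+s})\,g_1(Y_{j+s+t}),$$
and $\Pr(\ell(X_0)=a)$ by the average of $g_a(Y_j)$. These estimates are unbiased. Since the chain mixes geometrically, their errors are $O_P(T^{-1/2})$. Summing over $b$ gives estimates of
$$\rho(t)=\Pr\big(\ell(X_0)=\ell(X_t)=1\big),\qquad 2\le t\le 4n .$$

### 5.2 Generic exponents

An *arc* is an edge with a direction. Two arcs are *linked* if they leave the same state or are the reverses of each other. We call the exponents *separated* if the charges $p_i$ are distinct and the sums $z_d+z_{d'}$ are distinct over all unordered pairs of arcs, including the pairs with $d=d'$. On any graph, almost all exponents allowed by (A2) are separated.

**High level description.** We use $n^3$ equally spaced settings, together with Prony's method for recovering a sum of exponentials from equally spaced values.

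1. At each setting, recover the eigenvalues $\lambda_1(v),\dots,\lambda_n(v)$ of $Q(v)$ from $\rho$.
2. Recover the pairs $(r_d,z_d)$, one for each arc $d$, from
$$-\sum_j\lambda_j(v)=\sum_d r_de^{z_dv}.\tag{6}$$
3. Recover the linked pairs from the exponents that occur in
$$\sum_j\lambda_j(v)^2=\sum_d q_d(v)^2+2\sum_{\{d,d'\}\text{ linked}}q_d(v)q_{d'}(v).\tag{7}$$
4. Assemble the graph from the linked pairs.
5. Recover the labels from the probabilities $\Pr(\ell(X_0)=a)$ by solving a linear system.

After one pass over the data, this takes a number of standard linear algebra operations that is polynomial in $n$.

**Theorem 6.** *Let $H$ satisfy (N1) and have separated exponents, and let $G$ not be a cycle. Suppose that the settings avoid the finitely many real zeros of $\det K$. Then, up to a permutation of the states, the procedure returns $G$ and $\ell$ with probability tending to one, and it estimates all $r_{ij}$ and $z_{ij}$ with error $O_P(T^{-1/2})$.*

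When $G$ is a cycle, step 4 leaves two candidates.

### 5.3 Mass action

Under mass action the sum (6) has at most two terms, so the preceding procedure does not apply. Fix $4n-2$ distinct concentrations and $\delta>0$. Among all mass-action models with at most $n$ states and rate constants in $[\delta,1/\delta]$, let $\hat H$ be one whose moments are closest, in Euclidean norm, to the empirical moments.

**Theorem 7.** *Consider a mass-action scheme with $n$ states whose residual classes are all anchored. For almost all rate constants in $(\delta,1/\delta)$, and up to a permutation of the states, $\hat H$ has the true scheme with probability tending to one, and its rate constants have error $O_P(T^{-1/2})$.*

## 6 Examples

**Voltage-gated channels.** Suppose every state has a voltage-dependent exit rate. Then almost every model is identifiable, even if $G$ is complete and all states but one are closed.

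**Tied rate constants.** Let $G$ be a path whose last state is the only one with label 1. A tridiagonal matrix with nonzero entries next to the diagonal has no eigenvector with last entry zero. Hence (N1) and (N2) hold for all rate constants. The Hodgkin–Huxley potassium scheme has states $0,\dots,4$, forward rates $(4-i)\alpha(v)$ and backward rates $i\beta(v)$. If $\alpha$ is an increasing exponential and $\beta$ a decreasing one, then (N3) also holds and the model is identifiable.

**A receptor with a pre-open state.** Consider the scheme
$$R\rightleftharpoons AR\rightleftharpoons A_2R\rightleftharpoons A_2F\rightleftharpoons A_2O,$$
in which the first two steps bind ligand and only $A_2O$ is open. The only residual class with more than one state is $\{A_2R,A_2F\}$. It is anchored by $AR$ and $A_2O$, so almost every such model is identifiable. Now add two doubly bound closed states, each adjacent to $A_2O$ and to the other. By Corollary 1(ii), almost every such model is non-identifiable. By Corollary 2, concentration jumps do not help.

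**Remark.** Detailed balance is assumed of both the true and the competing model, and we leave the non-reversible case open. The estimator of Theorem 7 is not claimed to be computationally efficient. The constants in Theorems 6 and 7 depend on the model and may be large.

## A Proofs for Section 3 (Symmetrizing $Q$)

### A.1 Proof of Lemma 1

(i) Together, $A$ and $A'$ have at most $2n$ eigenvalues, all positive. By interpolation, for each $j\ge0$ there is a polynomial $\varphi_j$ of degree at most $2n$ with $\varphi_j(0)=0$, $\varphi_j(A)=S^j$ and $\varphi_j(A')=S'^j$. By (2),
$$M_{b,s,t}=Z^{-1}\psi^{\mathsf T}E_1A^sE_bA^tE_1\psi .$$
Taking linear combinations, the numbers $Z^{-1}\psi^{\mathsf T}E_1S^iE_bS^jE_1\psi$ agree in the two models for all $i,j\ge0$. This gives (3) for $E_b$. Replacing $i$ by $i+1$ and summing over $b$ gives (3) for $S$.

(ii) The identities (3) say that $U^{\mathsf T}B'U=B$. Summing over the projections gives $U^{\mathsf T}U=I_n$. Thus $n'=n$, $U$ is orthogonal, and the first two relations in (4) hold. Since $U$ maps $\ker S$ to $\ker S'$, the third holds up to sign. The first column of $UK=(Z/Z')^{1/2}K'$ shows that the sign is positive.

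(iii) Substitute (4) into (2). ∎

### A.2 Proof of Theorem 1

In Lemmas 2 and 3 all parameters are complex. The sets considered are constructible, and dimension means complex algebraic dimension.

Let $N=n+|\mathcal E|$ and $\mathcal T=(\mathbb C^*)^{\mathcal E}\times(\mathbb C^*)^n$. For $(c,\psi)\in\mathcal T$, let $C$ be the Laplacian of $G$ with weights $c$, so that $(Cf)_i=\sum_jc_{ij}(f_i-f_j)$. Put
$$w_i=\psi_i^2,\qquad W=\operatorname{diag}(w),\qquad S[c,\psi]=-\Psi^{-1}C\Psi^{-1}.$$
The vector $u=\Psi f$ is an eigenvector of $S[c,\psi]$ with eigenvalue $-\lambda$ exactly when
$$Cf=\lambda Wf,\qquad f\ne0.\tag{8}$$
It is null exactly when $\sum_{\ell(i)=a}w_if_i^2=0$ for all $a$.

**Lemma 2.** *Fix $c\in(\mathbb C^*)^{\mathcal E}$ and a nonzero homogeneous polynomial $F$ on $\mathbb C^n$. The set of $w$ for which (8) has a solution with $\lambda\neq0$ and $F(f)=0$ has dimension at most $n-1$.*

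*Proof.* Fix the support $J$ of $f$. If $J\ne[n]$, some $k\notin J$ is adjacent to $J$, and $(Cf)_k=0$ is a nontrivial linear condition on $f\in\mathbb C^J$. If $J=[n]$, then $F(f)=0$ is a nontrivial condition. In both cases the projective class $[f]$ lies in a set of dimension at most $|J|-2$.

For $i\in J$, the value $w_i=(Cf)_i/(\lambda f_i)$ is determined by $[f]$ and $\lambda$. The total dimension is therefore at most $(|J|-2)+1+(n-|J|)=n-1$. ∎

**Lemma 3.** *The set $\mathcal N$ of $(c,\psi)\in\mathcal T$ for which $S[c,\psi]$ has a null eigenvector has dimension at most $N-2$.*

*Proof.* **Matrices with a free diagonal.** Consider the $N$-dimensional family of complex symmetric matrices whose off-diagonal support is exactly $\mathcal E$. Let $\mathcal B$ consist of those with a null eigenvector.

We count the triples $(S,\lambda,[u])$ with $Su=\lambda u$, where $u$ is null and has a given support $J$. Let $\mu$ be the number of labels that occur in $J$, and let $\nu$ be the number of states outside $J$ that are adjacent to $J$.

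- Nullity imposes $\mu$ nontrivial equations on disjoint sets of coordinates of $u$. So $[u]$ contributes at most $|J|-\mu-1$ dimensions, and $\lambda$ contributes one.
- For each of the $\nu$ adjacent states $k$, the equation $(Su)_k=0$ is a nontrivial linear condition on the entries joining $k$ to $J$. These sets of entries are disjoint. So the off-diagonal entries contribute at most $|\mathcal E|-\nu$.
- The diagonal entries in $J$ are determined by $Su=\lambda u$. The others contribute $n-|J|$.

The total is at most $N-\mu-\nu$. If $J=[n]$, then $\mu=m\ge2$. Otherwise $\mu\ge1$, and $\nu\ge1$ by connectivity. Hence $\dim\mathcal B\le N-2$.

Let $\mathcal B_0$ be the set of singular matrices in $\mathcal B$. The map $(S,t)\mapsto S+tI$ sends $\mathcal B_0\times\mathbb C$ into $\mathcal B$ and has finite fibers. Thus $\dim\mathcal B_0\le N-3$.

We now split $\mathcal N$ according to the dimension of $\ker C$. Let $\kappa(c)$ be a principal minor of $C$ of order $n-1$. By the matrix-tree theorem, $\kappa$ is a nonzero polynomial of degree at most one in each variable. In particular, it is squarefree.

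**The case $\dim\ker C=1$.** For a point of $\mathcal N$, the matrix $S[c,\psi]$ lies in $\mathcal B_0$ and its kernel is spanned by $\psi$. So it determines $\psi$ up to scale, and together with $\psi$ it determines $c$. This part of $\mathcal N$ has dimension at most $(N-3)+1$.

**The case $\dim\ker C\ge3$.** The submatrix defining $\kappa$ has corank at least two, so $\kappa$ and its gradient vanish at $c$. Since $\kappa$ is squarefree, such $c$ form a set of codimension at least two.

**The case $\dim\ker C=2$.** Here $\kappa(c)=0$. It therefore suffices to show that for each such $c$, the weights $w$ that admit a null eigenvector form a set of dimension at most $n-1$.

A null solution of (8) with $\lambda\ne0$ satisfies $f^{\mathsf T}Cf=\lambda f^{\mathsf T}Wf=0$, so Lemma 2 applies.

If $\lambda=0$, then $[f]$ lies on the projective line of $\ker C$, and
$$\sum_{\ell(i)=1}w_if_i^2=0,\qquad \sum_{\ell(i)\neq1}w_if_i^2=0 .$$
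Since $\mathbf 1\in\ker C$, at most one point of this line vanishes on all states with label 1, and at most one vanishes on all the other states. Each such point still imposes one nontrivial linear condition on $w$. Every other point imposes two independent conditions, so these points together contribute dimension at most $1+(n-2)$. ∎

*Proof of Theorem 1.* We check the three conditions in turn.

**(N1).** Fix a real $c>0$. If $K(0)$ is singular, the real symmetric matrix $S(0)$ has an eigenvector $\Psi f$ orthogonal to $E_1\psi$. Its eigenvalue is nonzero, because $\psi^{\mathsf T}E_1\psi>0$. By (8), it follows that $(E_1\mathbf 1)^{\mathsf T}Cf=0$. This linear form in $f$ is nonzero, since $G$ is connected and $m\ge2$. By Lemma 2, the exceptional $w$ lie in a proper algebraic set. Fubini's theorem completes the argument.

**(N2).** Write $x=(c,\psi)$ for the parameters at $v=0$, and put $\beta_{ij}=p_i+z_{ij}=\beta_{ji}$. Then $S(v)=S[x(v)]$, where
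$$x(v)=\big(c_{ij}e^{\beta_{ij}v},\ \psi_ie^{p_iv/2}\big).$$
The map $(x,v)\mapsto(x(v),v)$ is a biholomorphism of $\mathcal T\times\mathbb C$. By Lemma 3, the analytic set $\{(x,v):x(v)\in\overline{\mathcal N}\}$ has dimension at most $N-1$.

Decompose this set into countably many complex manifolds on each of which the projection to $\mathcal T$ has constant rank. Its projection is then covered by countably many complex submanifolds of dimension at most $N-1$. Each lies locally in the zero set of a nonzero holomorphic function, and so meets $\mathbb R^N$ in a set of measure zero. Every real $x$ that violates (N2) lies in this projection.

**(N3).** For an active state $i$, the number $s_i^++s_i^-$ is a nonempty sum of entries of $c$, divided by $w_i$. For distinct states these numbers differ for almost all $(c,w)$. ∎

## B Proofs for Section 4.1 (Minimality)

*Proof of Theorem 2.* Let $K(v)$ be invertible, which excludes finitely many real $v$. Then $E_1\psi$ is a cyclic vector for $S$, and hence for $A=e^S$. With $g_1$ as in Section 5.1, the matrix
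$$\big(\mathbb E[g_1(Y_0)g_1(Y_{s+t})]\big)_{s,t\in[n]}$$
is the Gram matrix of the vectors $Z^{-1/2}A^sE_1\psi$. So it has rank $n$.

For any HMM with $n'$ states and transition matrix $P$, the same expectations have the form $x^{\mathsf T}P^sP^ty$ with $x,y\in\mathbb R^{n'}$. The rank is then at most $n'$. ∎

## C Proofs for Sections 4.2 and 4.3 (Identifiability)

### C.1 Proof of Theorem 3

**Lemma 4.** *Let $F$ and $D\not\equiv0$ be exponential sums. If $F/D$ is entire and bounded on $\mathbb R$, then it is constant.*

*Proof.* We may assume $F\not\equiv0$. As $\operatorname{Re}v\to+\infty$, each sum is asymptotic to its term of largest exponent, uniformly in $\operatorname{Im}v$. Boundedness on $\mathbb R$ implies that the largest exponent of $F$ is at most that of $D$. The same reasoning applies at $-\infty$. Hence $F/D$ is bounded outside some strip $|\operatorname{Re}v|\le\sigma$.

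Suppose that $|F/D|\to\infty$ along points $x_k+\mathrm iy_k$ of the strip. The functions $D(\cdot+\mathrm iy_k)$ have fixed exponents and coefficients of fixed modulus. Along a subsequence they converge locally uniformly to a nonzero entire function.

Choose a circle about the origin, of radius larger than $\sigma$, on which this limit has no zero. The functions $(F/D)(\cdot+\mathrm iy_k)$ are eventually uniformly bounded on the circle. By the maximum principle they are uniformly bounded inside it, a contradiction. So $F/D$ is bounded on $\mathbb C$, and Liouville's theorem applies. ∎

*Proof of Theorem 3.* By (N1) and Lemma 1(ii), $n'=n$. Put $R=K'K^{-1}$ and $h=Z'/Z$. The function $h$ and the entries of $R$ are ratios of exponential sums. By Lemma 1(ii), the identities
$$RR^{\mathsf T}=hI,\qquad SR^{\mathsf T}=R^{\mathsf T}S',\qquad E_aR^{\mathsf T}=R^{\mathsf T}E'_a\tag{9}$$
hold at all but finitely many real $v$. They therefore hold as identities of meromorphic functions on $\mathbb C$.

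We claim that each function $R_{ij}R_{kl}/h$ is entire. Fix $v_0\in\mathbb C$ and write $R=(v-v_0)^\nu R_0$, where $\nu\in\mathbb Z$, $R_0$ is holomorphic at $v_0$, and $R_0(v_0)\neq0$. Put $h_0=(v-v_0)^{-2\nu}h$. Then $R_0R_0^{\mathsf T}=h_0I$, so $h_0$ is holomorphic at $v_0$.

Suppose that $h_0(v_0)=0$, and let $V\neq\{0\}$ be the range of $R_0(v_0)^{\mathsf T}$. Then $x^{\mathsf T}y=0$ for all $x,y\in V$. By (9), $V$ is invariant under $S(v_0)$ and under every $E_a$. So $V$ contains an eigenvector $u$ of $S(v_0)$, and $E_au\in V$ gives $u^{\mathsf T}E_au=0$ for all $a$. This contradicts (N2).

Hence $h_0(v_0)\ne0$, and
$$R_{ij}R_{kl}/h=(R_0)_{ij}(R_0)_{kl}/h_0$$
is holomorphic at $v_0$. This proves the claim.

For real $v$ with $K(v)$ invertible, this function equals $U_{ij}(v)U_{kl}(v)$, where $U(v)$ is the orthogonal matrix of Lemma 1. So it is bounded by one on $\mathbb R$, and by Lemma 4 it is constant.

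Fix one such setting $v_*$ and let $U=U(v_*)$. All products of two entries are constant, so $U(v)=\pm U$ wherever $U(v)$ is defined. By continuity, the first two relations in (4) hold with this $U$ for all real $v$. The third then holds up to a sign. That sign is continuous in $v$ and positive at $v_*$. ∎

### C.2 Proof of Theorem 4

We first note how $S(v)$ behaves at a passive state $i$. Since $z_{ik}=0$ for each neighbor $k$, (A2) gives $z_{ki}=p_i-p_k$. By (1),
$$S_{ik}(v)=S_{ik}(0)\,e^{(p_i-p_k)v/2},\qquad S_{ii}(v)=S_{ii}(0).\tag{10}$$
If the neighbor $k$ is also passive, then $p_k=p_i$. So the passive block of $S$ is constant and joins only states of equal charge.

**Every $H_U$ is an equivalent controlled HMM.** Let $U\in\Gamma_H$, and put $S'=USU^{\mathsf T}$ and $\psi'=U\psi$. Charges are constant on residual classes, so $\psi'_i(v)=\psi_i'(0)e^{p_iv/2}>0$. For the same reason, $\Psi'(v)^{-1}U\Psi(v)=L_U$ for all $v$. Hence $Q_U=\Psi'^{-1}S'\Psi'$.

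By (1) and (10), the block of $S(v)$ between two distinct residual classes is a constant matrix times one exponential. The diagonal block of a passive class is constant. The matrix $S'$ inherits these properties, with the same exponents. Therefore each off-diagonal entry of $Q_U(v)$ is a nonnegative constant times an exponential. When it is nonzero, its exponent is that of the transitions of $H$ between the same two classes, or zero within a class. This gives (A3).

The rows of $Q_U$ sum to zero because $S'\psi'=0$, and (A2) holds because $S'$ is symmetric. The graph of $H_U$ is connected because $\ker S'$ is one-dimensional. Equivalence follows from Lemma 1(iii).

For the converse, let $H'$ be equivalent to $H$, and let $U$ be the constant matrix of Theorem 3.

**Active states.** We show that $U$ maps the coordinate vectors of the active states of $H$ bijectively to those of $H'$. We treat the positive orders $\zeta$ that occur in either model, from the largest down.

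Suppose the assertion holds for the states of order greater than $\zeta$. Since $U$ is orthogonal, it maps the span of the states of order at most $\zeta$ in $H$ onto the corresponding span in $H'$. It also intertwines the principal submatrices of $S(v)$ and $S'(v)$ on these states.

By (A3), an edge between two such states has $|z_{ij}+z_{ji}|/2<\zeta$. So by (1), the coefficients of $e^{\zeta v}$ and $e^{-\zeta v}$ in these submatrices are diagonal, in both models. Their entries are $-s_i^+$ and $-s_i^-$ at the states of order $\zeta$, and zero at the others.

Thus $U$ maps each joint eigenspace of these two diagonal matrices and the projections $E_a$ onto the corresponding joint eigenspace in $H'$. All these spaces are coordinate subspaces. By (N3), those belonging to states of order $\zeta$ are one-dimensional in $H$, and hence also in $H'$. So $Ue_i=\pm e_{i'}$ for a bijection $i\mapsto i'$ between the states of order $\zeta$. The signs are positive by the last relation in (4). This completes the induction.

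Renumber $H'$ so that $U$ fixes $e_k$ for every active $k$. If there are no active states, all charges may be taken to be zero in both models, and we scale $\psi'$ so that $Z'=Z$. Otherwise, fix an active $k_0$ and normalize $w'$ and $p'$ so that $\psi'_{k_0}(v)=\psi_{k_0}(v)$; then (4) gives $Z'=Z$. In either case $\psi'=U\psi$, and $p'_k=p_k$ for all active $k$.

**Passive states.** Let $V_p$ and $V_p'$ be the spans of the passive states of charge $p$ in the two models. We claim that $UV_p=V'_p$. This is clear when there are no active states, so assume there is one. Put
$$\tilde V_p=\{x\in V_p:\ Ux\in V'_p\}.$$
In both models, the passive block and the projections $E_a$ preserve charge, and $U$ intertwines them. So $\tilde V_p$ is invariant under these matrices.

For an active $k$, (10) shows that the passive part of $S(v)e_k$ has the form
$$\sum_pe^{(p-p_k)v/2}\,y_{k,p},\qquad y_{k,p}\in V_p .$$
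The same holds in $H'$. Comparing coefficients in $US(v)e_k=S'(v)e_k$ gives $Uy_{k,p}\in V_p'$, so $y_{k,p}\in\tilde V_p$.

Let $V$ be the span of the active states and all the spaces $\tilde V_p$. We have shown that $V$ is invariant under every $S(v)$ and every $E_a$. Choose a real $v$ with $K(v)$ invertible. By symmetry, $V^\perp$ is invariant too. Since $\psi(v)$ spans the kernel of $S(v)$, it lies in $V$ or in $V^\perp$. That subspace contains all columns of $K(v)$, so it is $\mathbb R^n$. As $V\neq\{0\}$, we conclude that $V=\mathbb R^n$.

Hence $UV_p\subseteq V_p'$ for all $p$, and equality follows by counting dimensions.

Since $U$ also respects labels, we can renumber the passive states of $H'$ so that $\ell'=\ell$ and $U$ is block diagonal with respect to the residual classes. The positivity conditions hold because $U\psi=\psi'$ and $USU^{\mathsf T}=S'$. Thus $U\in\Gamma_H$ and $H'=H_U$. ∎

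### C.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* (i) Let $U\in\Gamma_H$. We show by induction that its block on each anchored class is a permutation matrix. On a class with one state the block is $1$, since $U\psi(0)$ is positive.

Let $i$ belong to a larger anchored class $J$, and let $k$ be the neighbor given by the definition. By induction, $Ue_k=e_{k'}$ for some $k'\notin J$. The restriction of $S(0)e_k$ to $J$ is a positive multiple of $e_i$. So $Ue_i$ is a positive multiple of the restriction of $US(0)U^{\mathsf T}e_{k'}$ to $J$, which is nonnegative. A nonnegative orthogonal matrix is a permutation matrix. Theorem 4 now gives identifiability.

(ii) A small rotation in the plane of the two states preserves the zero and the positive off-diagonal entries of $S(0)$, and it keeps $\psi(0)$ positive. So $\Gamma_H$ is infinite. Distinct $U$ give distinct models, because $U=K'K^{-1}$ is determined by $H_U$ once $Z'=Z$. Only finitely many of these models are permutations of $H$. ∎

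*Proof of Corollary 2.* By Theorem 4 we may take $H'=H_U$. The matrix $L_U$ in (5) does not depend on $v$, so it conjugates the transition matrices of any protocol. It commutes with every $E_a$, and $L_U\mathbf 1=\mathbf 1$. The stationary distributions satisfy $\pi'(v)^{\mathsf T}L_U=\pi(v)^{\mathsf T}$ at every holding value. Hence $L_U$ cancels from the probability of every label sequence. ∎

### C.4 Proof of Theorem 5

By Theorem 3 and Lemma 1(iii), it suffices to show that (3) holds for all $v$. By Lemma 1(i), it holds at the given settings.

(i) There are finitely many choices of graph and labels for $H'$. For each choice, the models are parametrized by
$$\eta=(\log c',\ \log w',\ \beta',\ p')\in\mathbb R^D,\qquad D\le n^2+n,$$
with $\beta'$ as in Appendix A.2. Let $F(\eta,v)$ be the sum of the squared differences between the entries on the two sides of (3). It is real analytic, and it is an exponential sum in $v$.

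The set $\Omega=\{\eta:F(\eta,\cdot)\not\equiv0\}$ is open. The analytic set
$$\{(\eta,v_1,\dots,v_k)\in\Omega\times\mathbb R^k:\ F(\eta,v_j)=0\text{ for all }j\}$$
has finite fibers over $\Omega$, so its dimension is at most $D<k$. Its projection to $\mathbb R^k$ therefore has measure zero. For a tuple outside these finitely many projections, (3) at $v_1,\dots,v_k$ forces $F(\eta,\cdot)\equiv0$.

(ii) Shift the charges in each model so that they lie in $\{0,\dots,n-1\}$, and put $x=e^v$. Then $\psi_i^2$ and $Z$ are polynomials in $x$ of degree at most $n-1$, and $Q$ is affine in $x$. The same holds in $H'$.

Substituting $S=\Psi Q\Psi^{-1}$, each entry of $K^{\mathsf T}BK$ becomes $\mathbf 1^{\mathsf T}\Psi^2\,\Pi\,\mathbf 1$, where $\Pi$ is a product of projections and at most $2n-1$ factors $Q$. So both sides of (3) are polynomials in $x$ of degree at most $4n-3$. They agree at $4n-2$ points, and hence everywhere. ∎

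## D Proofs for Section 5 (Learning)

### D.1 Proof of Theorem 6

We first check that separation is generic. Write $z_{ij}=\beta_{ij}-p_i$, with $\beta$ symmetric. In the linear form $z_d+z_{d'}$, the $\beta$-part determines the two underlying edges, and the $p$-part then determines their directions. So different pairs of arcs give different linear forms in $(\beta,p)$.

**Prony's method.** Let $y_k=\sum_{j=1}^\nu\gamma_jx_j^k$, with $\gamma_j>0$, distinct $x_j>0$, and $\nu$ at most a known bound $\bar\nu$. Suppose that $y_0,\dots,y_{2\bar\nu}$ are known with error $O_P(T^{-1/2})$.

The Hankel matrix $(y_{i+j})_{0\le i,j\le\bar\nu}$ has rank $\nu$. Counting its empirical singular values above $T^{-1/4}$ recovers $\nu$ with probability tending to one. The $x_j$ are the eigenvalues of $(y_{i+j})^{-1}(y_{i+j+1})$, where now $0\le i,j<\nu$, and the $\gamma_j$ solve a Vandermonde system. These are smooth functions of the data near its true value, so their errors are $O_P(T^{-1/2})$.

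**Step 1.** Let $u_j$ be orthonormal eigenvectors of $S(v)$. Then
$$\rho(t)=Z^{-1}\sum_j(u_j^{\mathsf T}E_1\psi)^2e^{\lambda_jt}.$$
Since $K(v)$ is invertible, the eigenvalues are distinct and all coefficients are positive. So Prony's method applies to $\rho(2),\dots,\rho(2n+2)$.

**Steps 2 and 3.** Equation (6) is the formula for $-\operatorname{tr}Q$. Equation (7) is the expansion of
$$\operatorname{tr}Q^2=\sum_i\Big(\sum_{j\ne i}q_{ij}\Big)^2+\sum_{i\ne j}q_{ij}q_{ji}.$$
Both sums have positive coefficients and, by separation, distinct exponents. There are at most $n(n-1)$ arcs, each linked to at most $n-1$ others. So each sum has at most $(n^3-n)/2$ terms, and $n^3$ settings suffice for Prony's method.

Match each estimated exponent of (7) to the nearest sum $\hat z_d+\hat z_{d'}$. This gives the linked pairs with probability tending to one.

**Step 4.** The number of arcs linked to $d$ is the degree of the state that $d$ leaves. Since $G$ is not a cycle, for some arc $d$ this number is either one or at least three. In the first case, the only arc linked to $d$ is its reverse. In the second case, the reverse is the only arc linked to $d$ that is linked to none of the other arcs linked to $d$.

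Once the reverse of $d$ is known, $d$ and its remaining linked arcs are exactly the arcs that leave one state. The reverse of each of them is its unique linked arc outside this group. Repeating this from the reversed arcs recovers all states and edges, since $G$ is connected.

**Step 5.** The estimated rates give consistent estimates of the stationary probabilities $\pi_i(v)=w_ie^{p_iv}/Z(v)$. We have
$$\Pr(\ell(X_0)=a)=\sum_i\mathbb 1[\ell(i)=a]\,\pi_i(v).$$
At $n$ consecutive settings, this is a Vandermonde system up to row and column scaling. It is invertible because the charges are distinct. Solving it and rounding gives $\ell$ with probability tending to one. ∎

### D.2 Proof of Theorem 7

Let $\mathbf M(H)$ be the vector of all moments at the chosen concentrations, and let $\hat{\mathbf M}$ be its estimate. By Theorem 1, we may assume that $H$ is nondegenerate. By Theorem 5(ii) and Corollary 1, the only mass-action models with at most $n$ states and moments $\mathbf M(H)$ are the permutations of $H$.

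The definition of $\hat H$ gives
$$\|\mathbf M(\hat H)-\mathbf M(H)\|\le2\|\hat{\mathbf M}-\mathbf M(H)\|=O_P(T^{-1/2}).\tag{11}$$
The candidates form a finite union of compact sets, one for each scheme, and $\mathbf M$ is continuous on each. Hence, after a permutation, $\hat H$ has the true scheme with probability tending to one, and its rate constants converge in probability to those of $H$.

The rate constants of the true scheme form a connected real analytic manifold, on which $\mathbf M$ is analytic. Suppose the differential of $\mathbf M$ were nowhere injective. By the constant rank theorem, all fibers through some nonempty open set would be infinite. That open set contains a nondegenerate model, whose fiber is finite, which is a contradiction.

So the differential is injective outside a proper analytic subset, which has measure zero. Near any other point, the distance between rate constants is at most a constant times the distance between moments. Together with (11), this proves the theorem. ∎
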